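\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{hyperref}

\floatstyle{boxed}
\newfloat{algo}{tbp}{loa}
\floatname{algo}{Algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\E}{\mathbb{E}}

\title{A $(\beta+\frac12)$-Approximation for $\beta$-TSP with $\frac12\le\beta\le1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $\beta$-TSP we seek a shortest Hamiltonian cycle in a complete graph whose
symmetric, positive edge lengths obey
\[
  \ell_{uw}\le\beta(\ell_{uv}+\ell_{vw})
\]
for all distinct $u,v,w$, where $\frac12\le\beta\le1$. We give a deterministic
polynomial-time algorithm whose tour is at most $\beta+\frac12$ times the value
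of the subtour LP. For $\frac35<\beta<1$ this improves the recent guarantee of
Liu, Spalding-Jamieson, and Zheng, and it raises the advantage over
Christofides' ratio $\frac32$ from order $(1-\beta)^2$ to $1-\beta$. A second
algorithm gives a small improvement for $\frac12<\beta\le\frac35$. Together,
the two algorithms beat that guarantee for every $\frac12<\beta<1$.
\end{abstract}

\section{Introduction}

How well the traveling salesman problem (TSP) can be approximated depends on
what is known about the edge lengths. For metrics, the ratio $3/2$ of
Christofides and Serdyukov~\cite{Chr76,Ser78} has been lowered only by about
$10^{-34}$~\cite{KKO21,GKL24}. Much larger gains are possible for special
metrics. Recent examples are the ratios $89/64$ for graphic TSP~\cite{GST26}
and $11/10+\varepsilon$ for $(1,2)$-TSP~\cite{Zho26}. This paper concerns
metrics in which every shortcut saves a fixed fraction of the length it
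replaces.

Let $V$ be a set of $n\ge3$ vertices and let $1/2\le\beta\le1$. An instance of
\emph{$\beta$-TSP} gives each edge $uv$ of the undirected complete graph on $V$
a positive length $\ell_{uv}$, subject to
\begin{equation}\label{eq:beta}
  \ell_{uw}\le\beta(\ell_{uv}+\ell_{vw})
  \qquad\text{for all distinct }u,v,w.
\end{equation}
The lengths and $\beta$ are rational. The two extremes are uniform lengths
($\beta=1/2$) and arbitrary metrics ($\beta=1$). We denote the length of a
shortest tour by $\OPT$, and the set of edges with exactly one end in $U$ by
$\delta(U)$. The \emph{subtour LP} has value
\[
  \LP=\min\Bigl\{\sum_e\ell_ex_e:\ x\ge0,\ \
  x(\delta(v))=2\ \ (v\in V),\ \
  x(\delta(U))\ge2\ \ (\emptyset\ne U\subsetneq V)\Bigr\}\le\OPT.
\]

Inequality~\eqref{eq:beta} has also been studied for asymmetric
lengths~\cite{CR02,BMS06} and for $\beta>1$, where it relaxes the triangle
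inequality~\cite{AB95,BC00,Mom15}.

\subsection{Our results}

B\"ockenhauer, Hromkovi\v{c}, Klasing, Seibert, and Unger~\cite{BHKSU00} proved
the ratio
$\min\bigl\{\frac{2-\beta}{3(1-\beta)},\frac{3\beta^2}{3\beta^2-2\beta+1}\bigr\}$
for $\beta<1$. Liu, Spalding-Jamieson, and Zheng~\cite{LSZ26} recently lowered
it to
\begin{equation}\label{eq:old}
  \begin{cases}
    1+\dfrac{2\beta-1}{5(1-\beta)}, & \dfrac12\le\beta\le\dfrac35,\\[10pt]
    \dfrac32-\dfrac{7(1-\beta)^2}{2\bigl(5(1-\beta)^2+\beta\bigr)},
      & \dfrac35\le\beta<1,
  \end{cases}
\end{equation}
by taking the better of a Christofides tour for shifted lengths and a tour
obtained from Max-TSP. Theorems~\ref{thm:main} and~\ref{thm:small} below give,
respectively, the ratios
\[
  \beta+\frac12\quad\Bigl(\frac12\le\beta\le1\Bigr)
  \qquad\text{and}\qquad
  1+\Bigl(1-\frac{\beta^4}{6}\Bigr)\frac{2\beta-1}{5(1-\beta)}
  \quad\Bigl(\frac12\le\beta\le0.61\Bigr).
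\]

The first ratio is our main result. It holds against $\LP$, so it also bounds
the integrality gap of the subtour LP on $\beta$-TSP. The second branch
of~\eqref{eq:old} exceeds it by
\[
  \frac{(1-\beta)(2\beta-1)(5\beta-3)}{2\bigl(5(1-\beta)^2+\beta\bigr)},
\]
which is positive for $3/5<\beta<1$. The second ratio covers the remaining range
$1/2<\beta\le3/5$. Its gain there is small: the excess over $1$ drops by between
$1\%$ and $2.2\%$. Table~\ref{tab:ratios} lists some values. The general metric
guarantees of~\cite{KKO21,GKL24} are better than $\beta+\frac12$ only when
$1-\beta$ is below about $10^{-34}$. We do not improve the hardness bounds
of~\cite{LSZ26}.

\begin{table}[H]
\centering\small
\begin{tabular}{l|ccccccc}
  $\beta$ & $0.55$ & $0.6$ & $2/3$ & $0.75$ & $0.8$ & $0.9$ & $0.95$\\ \hline
  B\"ockenhauer et al. & 1.0741 & 1.1667 & 1.3333 & 1.4211 & 1.4545 & 1.4908 & 1.4979\\
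  Liu et al. & 1.0444 & 1.1000 & 1.1818 & 1.2941 & 1.3600 & 1.4632 & 1.4909\\
  This paper & 1.0438 & 1.0978 & 1.1667 & 1.2500 & 1.3000 & 1.4000 & 1.4500
\end{tabular}
\caption{Approximation ratios, rounded to four decimals.}
\label{tab:ratios}
\end{table}

The closest earlier algorithm is M\"omke's for $\beta\ge1$~\cite{Mom15}. He
builds an Eulerian multigraph of maximum degree four from a degree-bounded
$1$-tree~\cite{SL07,KLS12} and a degree-bounded parity correction, and we use
the same outline. For $\beta<1$, the difficulty is to make sure that the
shortcuts remove a fair share of the long edges. We show that the tour pays only
$2\beta-1$ times the length of the multigraph, plus $1-\beta$ times the lengths
of two particular edges at each vertex. We then choose the $1$-tree and the
parity correction so that, summed over the vertices, these pairs cost at most
$2\,\LP$ up to an amount that the $1$-tree makes up for. The resulting ratio is
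$\frac32(2\beta-1)+2(1-\beta)=\beta+\frac12$.

\section{Rounding the Subtour LP}\label{sec:main}

Throughout this section $\sigma=2\beta-1$. Fix a vertex $r$. A \emph{$1$-tree}
is a spanning tree on $V\setminus\{r\}$ together with two distinct edges at $r$.
For a multigraph $H$, let $\delta_H(v)$ be the multiset of its edges at $v$.
Algorithm~\ref{alg:main} shows the overall procedure; its subroutines are
supplied by the lemmas below.

\begin{algo}[H]
\small
\textit{Input.} A $\beta$-TSP instance and the value $\beta\in[1/2,1]$.
\begin{enumerate}
  \item Compute an optimal solution $x$ of the subtour LP, and from it the
    quantities $\alpha_v$ and $\varphi_v$ in~\eqref{eq:alpha}
    and~\eqref{eq:phi}.
  \item Find a $1$-tree $B$ by applying Lemma~\ref{lem:tree} to the functions
    $\psi_v=(1-\beta)\varphi_v$ and the costs
    \[
      c_{uv}=\sigma\ell_{uv}+(1-\beta)\bigl(\alpha_u(uv)+\alpha_v(uv)\bigr).
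    \]
  \item List the possible parity corrections $J$ of $B$ from
    Lemma~\ref{lem:join}.
  \item Shortcut each multigraph $B+J$ by Lemma~\ref{lem:shortcut}, and output
    the shortest tour found.
\end{enumerate}
\caption{LP rounding for $\beta$-TSP.}
\label{alg:main}
\end{algo}

\begin{theorem}\label{thm:main}
For $1/2\le\beta\le1$, Algorithm~\ref{alg:main} runs in deterministic polynomial
time and returns a tour $T$ with
\[
  \ell(T)\le\Bigl(\beta+\frac12\Bigr)\LP\le\Bigl(\beta+\frac12\Bigr)\OPT.
\]
\end{theorem}

We analyze the steps from last to first, since each step determines what the
preceding one must minimize.

\subsection{Shortcutting}

The following fact is known~\cite{BHKSU00,LSZ26}. We include its short proof.

\begin{observation}\label{obs:adjacent}
If edges $e$ and $f$ share a vertex, then $(1-\beta)\ell_e\le\beta\ell_f$.
\end{observation}

\begin{proof}
This is clear if $e=f$. Otherwise, apply~\eqref{eq:beta} first to $e$ and then
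to the third side of the triangle containing $e$ and $f$. This gives
$\ell_e\le\beta\ell_f+\beta^2(\ell_e+\ell_f)$. Subtract $\beta^2\ell_e$ and
divide by $1+\beta$.
\end{proof}

\begin{lemma}\label{lem:walk}
Let $v_0,\dots,v_k$ be a walk with $v_0\ne v_k$ and edge lengths
$d_1,\dots,d_k$. Then
\[
  \ell_{v_0v_k}\le\sigma(d_1+\dots+d_k)+(1-\beta)(d_1+d_k).
\]
\end{lemma}

\begin{proof}
Put $A_i=\sigma(d_1+\dots+d_i)+(1-\beta)d_1$. We have $\beta d_i\le A_i$ for all
$i$. Indeed, equality holds for $i=1$, and Observation~\ref{obs:adjacent} and
induction give
\[
  \beta d_{i+1}=\sigma d_{i+1}+(1-\beta)d_{i+1}
  \le\sigma d_{i+1}+\beta d_i\le A_{i+1}.
\]
We now prove $\ell_{v_0v_k}\le A_k+(1-\beta)d_k$ by induction on $k$. If
$v_{k-1}=v_0$, which includes the case $k=1$, the left side is $d_k$ and the
claim is $\beta d_k\le A_k$. Otherwise $v_0,v_{k-1},v_k$ are distinct, and
\[
  \ell_{v_0v_k}
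  \le\beta\bigl(A_{k-1}+(1-\beta)d_{k-1}+d_k\bigr)
  \le A_{k-1}+\beta d_k
  =A_k+(1-\beta)d_k.\qedhere
\]
\end{proof}

For a multiset $D$ of two edges, let $h(D)$ be the sum of their lengths. For a
multiset $D$ of four edges, let $h(D)$ be the sum of the smallest and the third
smallest length.

\begin{lemma}\label{lem:shortcut}
Let $H$ be a connected loopless multigraph on $V$ in which every degree is $2$
or $4$. In polynomial time one can find a tour of length at most
\[
  \sigma\,\ell(H)+(1-\beta)\sum_v h(\delta_H(v)).
\]
\end{lemma}

\begin{proof}
Take an Euler circuit of $H$. Each visit to a vertex pairs two edges at that
vertex. Suppose $v$ has four edges $f_1,\dots,f_4$, listed by nondecreasing
length. If $f_1$ is paired with $f_4$, reverse the part of the circuit between
the two visits to $v$. This changes the pairing at $v$ and at no other vertex.
After treating all vertices of degree four, $f_1$ is paired with $f_2$ or $f_3$
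at each of them.

Keep the visit containing $f_1$ at each vertex of degree four, and the only
visit at each vertex of degree two. The two edges of the kept visit to $v$ have
total length at most $h(\delta_H(v))$. The kept visits define a tour and cut the
circuit into $n$ walks, each with distinct ends. Sum Lemma~\ref{lem:walk} over
these walks. Their first and last edges are exactly the edges of the kept
visits.
\end{proof}

\subsection{Correcting parities}

We correct parities using the vector $x/2$, as in Wolsey's analysis of
Christofides' algorithm~\cite{Wol80}. We also need to control which two edges
can be added together at one vertex.

At each vertex $v$, sort the incident edges by nondecreasing length. Their
$x$-values sum to $2$. Write $x_e=x^-_{v,e}+x^+_{v,e}$, where $x^-_v$ is the
first unit of mass in this order and $x^+_v$ is the second. One edge may be
divided between the two. Both $x_v^-$ and $x_v^+$ are probability distributions
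on $\delta(v)$.

\begin{lemma}\label{lem:join}
Given a $1$-tree $B$, one can compute in polynomial time an explicit
distribution over edge multisets $J$ with $\E[\ell(J)]=\LP/2$ and the following
properties.
\begin{enumerate}
  \item If $v$ has odd degree in $B$, then $J$ has exactly one edge at $v$, and
    this edge is $e$ with probability $x_e/2$.
  \item If $v$ has even degree in $B$, then with probability $1/2$ there is no
    edge of $J$ at $v$. Otherwise there are exactly two, and their conditional
    distributions are $x^-_v$ and $x^+_v$. They need not be independent.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the standard operation of splitting a vertex of an LP solution. Replace
each vertex $v$ of even degree by two nodes $v^-$ and $v^+$, and keep each
vertex of odd degree as one node. The number of nodes is even. For
$e\in\delta(v)$ with $x_e>0$, let the \emph{share} of $v^\pm$ in $e$ be
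$x^\pm_{v,e}/x_e$. An unsplit node has share $1$. For each such edge $e=uv$,
join every node of $u$ to every node of $v$ by an edge whose $y$-value is
$x_e/2$ times the product of the two shares. Finally, add every edge $v^-v^+$
with $y$-value $1/2$. Each node now has $y$-degree $1$.

We claim that $y(\delta(U))\ge1$ for every nonempty proper set $U$ of nodes.
Suppose that $|U|>1$ and that $U$ contains exactly one of $v^-,v^+$. Removing
that node from $U$ takes $v^-v^+$ out of the cut and puts in edges of total
value at most $1/2$, so the cut value does not increase. By repeating this we
reach a single node or a set that separates no pair $v^-,v^+$. In the first case
the cut value is $1$. In the second it is half the value of a cut of $x$, hence
at least $1$.

By Edmonds' theorem~\cite{Edm65}, a nonnegative vector with all degrees equal to
$1$ and value at least $1$ on the cut of every odd set is a convex combination
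of perfect matchings. Such a combination can be found in polynomial
time~\cite{GLS88}. Draw a matching from the combination for $y$, discard its
edges $v^-v^+$, and map the others back to $V$ to obtain $J$. The expected
multiplicity of $e$ in $J$ is $x_e/2$, which gives the expected length and the
first property. The edge $v^-v^+$ is used with probability $1/2$, and $v^\pm$ is
matched by a copy of $e$ with probability $x^\pm_{v,e}/2$. This gives the second
property.
\end{proof}

Next we compare the expected value of $h$ at $v$ with an affine function of the
edges of $B$ at $v$. For $t\ge0$, put
\[
  \nu_v(t)=\frac12\sum_{e\in\delta(v):\,\ell_e>t}x_e,
  \qquad
  \lambda_v(t)=\begin{cases}3/4,&\nu_v(t)\le1/2,\\ 1/2,&\nu_v(t)>1/2.\end{cases}
\]
For $e\in\delta(v)$ and $D\subseteq\delta(v)$, define
\begin{equation}\label{eq:alpha}
  \alpha_v(e)=\int_0^{\ell_e}\lambda_v(t)\,dt,\quad
  \mu_v=\int_0^\infty2\bigl(1-\lambda_v(t)\bigr)\nu_v(t)\,dt,\quad
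  \Lambda_v(D)=\mu_v+\sum_{e\in D}\alpha_v(e).
\end{equation}
The integrands are step functions that change only at edge lengths, so these
numbers are computable in polynomial time. Exchanging sum and integral gives
\begin{equation}\label{eq:mean}
  \mu_v+\sum_{e\in\delta(v)}\alpha_v(e)x_e
  =\int_0^\infty2\nu_v(t)\,dt
  =\sum_{e\in\delta(v)}\ell_ex_e.
\end{equation}
The deviation from $\Lambda_v$ is recorded by
\begin{equation}\label{eq:phi}
  \varphi_v(D)=
  \begin{cases}
    \displaystyle\sum_{f\in\delta(v)}\frac{x_f}{2}\,h(D+f)-\Lambda_v(D),
      &|D|\in\{1,3\},\\
    0,&|D|=2,
  \end{cases}
\end{equation}
where $D+f$ is a multiset sum. Neither $\Lambda_v$ nor $\varphi_v$ depends on
$B$.

\begin{lemma}\label{lem:local}
The following hold for every vertex $v$.
\begin{enumerate}
  \item If $B$ is a $1$-tree of maximum degree at most $3$ and $J$ is drawn as
    in Lemma~\ref{lem:join}, then
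    \[
      \E\bigl[h(\delta_{B+J}(v))\bigr]
      \le\Lambda_v(\delta_B(v))+\varphi_v(\delta_B(v)).
    \]
  \item If $e\in D\subseteq\delta(v)$ and $|D|=3$, then
    $\varphi_v(\{e\})+\varphi_v(D)\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $t\ge0$, write $\nu=\nu_v(t)$ and $\lambda=\lambda_v(t)$, and call an edge
\emph{long} if its length exceeds $t$. The value of $h$ is the integral over $t$
of the number of long edges among the two that $h$ selects. Call this number the
\emph{count}. For a multiset with $m$ long edges, the count is $m$ if the
multiset has size two, and $\lfloor m/2\rfloor$ if it has size four. Similarly,
$\Lambda_v(D)$ is the integral of $\lambda K+2(1-\lambda)\nu$, where $K$ is the
number of long edges in $D$. It suffices to compare the integrands for each $t$.

For the first claim, let $D=\delta_B(v)$. If $|D|$ is odd, equality holds
by~\eqref{eq:phi} and Lemma~\ref{lem:join}. So let $|D|=2$. Conditioned on $J$
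having two edges at $v$, let $j$ be the number of them that are long. Then
$\E[j]=2\nu$, and the expected count is
\[
  \frac K2+\frac12\,\E\Bigl\lfloor\frac{K+j}{2}\Bigr\rfloor.
\]
If $\nu\le1/2$, dropping the floor gives the required bound $3K/4+\nu/2$. If
$\nu>1/2$, the long edges have $x$-mass more than $1$, so $x_v^+$ is supported
on long edges. Hence $j\ge1$ always, and $K\le2$ implies
$\lfloor(K+j)/2\rfloor\le j$. This gives the required bound $K/2+\nu$.

For the second claim, let $K'=1$ if $e$ is long and $K'=0$ otherwise. Since
$e\in D$, we have $K'\le K$. The edge $f$ in~\eqref{eq:phi} is long with
probability $\nu$, so the expected count of $\{e\}+f$ is $K'+\nu$. The expected
count of $D+f$ is $K/2$ for even $K$ and $(K-1)/2+\nu$ for odd $K$. It is
therefore enough to show
\[
  K'+\nu+\frac K2+\max\Bigl\{0,\nu-\frac12\Bigr\}
  \le\lambda(K'+K)+4(1-\lambda)\nu.
\]
For $\nu\le1/2$ this simplifies to $K'\le K$. For $\nu>1/2$ it simplifies to
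$K'\le1$.
\end{proof}

\subsection{Choosing the \texorpdfstring{$1$}{1}-tree}

The second part of Lemma~\ref{lem:local} says that a loss at degree one is
offset by a gain at degree three, and conversely, provided the single edge is
one of the three. Iterative relaxation provides this nesting, because it
releases a degree constraint only when at most three edges remain at the vertex.
The procedure and the counting argument below are those of Singh and
Lau~\cite{SL07} and Kir\'aly, Lau, and Singh~\cite{KLS12}. What we add is a
change of objective each time a constraint is released.

\begin{lemma}\label{lem:tree}
Let $c$ be rational edge costs. For each $v$, let $\psi_v$ be a rational-valued
function on the subsets of $\delta(v)$ of size $1$, $2$, or $3$. Suppose that
$\psi_v(D)=0$ when $|D|=2$, and that $\psi_v(\{e\})+\psi_v(D)\le0$ when $|D|=3$
and $e\in D$. Then one can find in polynomial time a $1$-tree $B$ of maximum
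degree at most $3$ with
\[
  c(B)+\sum_v\psi_v(\delta_B(v))\le\sum_ec_ex_e.
\]
\end{lemma}

\begin{proof}
The $1$-trees are the bases of a matroid, and $x$ lies in its base
polytope~\cite{HK70}. For an edge set $E$ and a set $W\subseteq V$, let $Q(E,W)$
consist of the points $z$ of this polytope that are supported in $E$ and satisfy
$z(\delta(v))=2$ for all $v\in W$. An extreme point of $Q(E,W)$ minimizing a
given affine function can be found in polynomial time~\cite{GLS88}.

\emph{Claim.} If $W\ne\emptyset$ and $z$ is an extreme point of $Q(E,W)$, then
some $v\in W$ meets at most three edges of the support of $z$.

Suppose not, and let $F=\{e:0<z_e<1\}$. Each $v\in W$ satisfies
$\sum_{e\in\delta(v)\cap F}(1-z_e)\ge4-2=2$. Thus $F\ne\emptyset$ and
\begin{equation}\label{eq:count}
  |W|\le|F|-z(F),
\end{equation}
with equality only if every edge of $F$ has both ends in $W$. The edge sets
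whose rank constraints are tight at $z$ are closed under union and intersection.
Their incidence vectors are therefore spanned by those of a maximal chain of
tight sets, which includes the whole ground set. The intersections of this chain
with $F$ are nested and have integral $z$-values. So there are at most $z(F)$
distinct nonempty intersections, and one of them is $F$. Since $z$ is extreme,
their incidence vectors and those of the sets $\delta(v)\cap F$, $v\in W$, span
$\mathbb R^F$. By~\eqref{eq:count} this list has at most $|F|$ vectors. Hence it
is linearly independent and \eqref{eq:count} is an equality. But then the
vectors of the sets $\delta(v)\cap F$ sum to twice the vector of $F$. This
contradiction proves the claim.

Start with all edges in $E$, with $W=V$, and with the objective
$\Phi(z)=\sum_ec_ez_e$. The minimum of $\Phi$ over $Q(E,W)$ is at most
$\sum_ec_ex_e$. While $W\ne\emptyset$, do the following. Compute a minimizing
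extreme point $z^*$, and replace $E$ by its support. Choose $v\in W$ such that
$D_v=\delta(v)\cap E$ has at most three edges. Remove $v$ from $W$, and add to
$\Phi$ the term
\[
  \pi_v\bigl(z(\delta(v))-2\bigr),
  \qquad\text{where }\pi_v=-\max_{e\in D_v}\psi_v(\{e\}).
\]
The point $z^*$ remains feasible and the new term vanishes there, so the minimum
does not increase. Moreover, the hypotheses on $\psi_v$ imply
\[
  \psi_v(D)\le\pi_v(|D|-2)\qquad\text{for all nonempty }D\subseteq D_v.
\]

Once $W=\emptyset$, the feasible region is a face of the base polytope. A
minimizing extreme point is then a $1$-tree $B$, and
$\emptyset\ne\delta_B(v)\subseteq D_v$ for every $v$. Therefore
\[
  c(B)+\sum_v\psi_v(\delta_B(v))
  \le c(B)+\sum_v\pi_v\bigl(|\delta_B(v)|-2\bigr)
  \le\sum_ec_ex_e.\qedhere
\]
\end{proof}

\subsection{Combining the estimates}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
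By~\eqref{eq:phi} and the second part of Lemma~\ref{lem:local}, the functions
$\psi_v=(1-\beta)\varphi_v$ satisfy the hypotheses of Lemma~\ref{lem:tree}. All
degrees of $B$ lie in $\{1,2,3\}$, so every $B+J$ is connected and has all
degrees in $\{2,4\}$. Thus each step is well defined and takes polynomial time.

The shortest of the tours is no longer than their expectation over $J$. Using
Lemmas~\ref{lem:shortcut}, \ref{lem:join}, and~\ref{lem:local}, then
Lemma~\ref{lem:tree}, and finally~\eqref{eq:mean}, we obtain
\begin{align*}
  \ell(T)
  &\le\frac\sigma2\LP+\sigma\ell(B)
    +(1-\beta)\sum_v\bigl(\Lambda_v(\delta_B(v))+\varphi_v(\delta_B(v))\bigr)\\
  &=\frac\sigma2\LP+c(B)+\sum_v\psi_v(\delta_B(v))+(1-\beta)\sum_v\mu_v\\
  &\le\frac\sigma2\LP+\sum_ec_ex_e+(1-\beta)\sum_v\mu_v\\
  &=\frac{3\sigma}2\LP
    +(1-\beta)\sum_v\Bigl(\mu_v+\sum_{e\in\delta(v)}\alpha_v(e)x_e\Bigr)\\
  &=\Bigl(\frac{3\sigma}{2}+2(1-\beta)\Bigr)\LP
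   =\Bigl(\beta+\frac12\Bigr)\LP.\qedhere
\end{align*}
\end{proof}

\section{Small Values of \texorpdfstring{$\beta$}{beta}}\label{sec:small}

For small $\beta$ we refine the reduction to Max-TSP from~\cite{LSZ26}. Like
that reduction, ours calls the algorithm of Dudycz, Marcinkowski, Paluch, and
Rybicki~\cite{DMPR17}. Given nonnegative symmetric weights, it finds in
polynomial time a tour with at least $4/5$ of the maximum weight. We break its
tour into paths and reconnect them by a matching on their ends. This way of
extending paths was used for Max-TSP by Hassin and Rubinstein~\cite{HR00}. It
helps here because \eqref{eq:beta} gives a saving even for ends that are several
steps apart on an optimal tour.

Let $s_v$ be the length of a shortest edge at $v$, and let $S=\sum_vs_v$.
Orienting an optimal tour shows that $S\le\OPT$. Put
\[
  \gamma=\frac{\beta}{1-\beta},\quad
  \Delta=\gamma-1=\frac{2\beta-1}{1-\beta},\quad
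  a=\beta^4(6-5\beta),\quad
  b=\beta^4(1-\beta),\quad
  \kappa=\gamma-\frac{a\Delta}{6}.
\]
The \emph{saving} of an edge is $g_{uv}=\gamma(s_u+s_v)/2-\ell_{uv}$. It is
nonnegative by Observation~\ref{obs:adjacent}. We regard every path as having
two \emph{ends}; for a one-vertex path these are two copies of that vertex.

\begin{algo}[H]
\small
\textit{Input.} A $\beta$-TSP instance and the value $\beta\in[1/2,0.61]$.
\begin{enumerate}
  \item Run the $4/5$-approximation for Max-TSP on the weights
    \[
      w_{uv}=\max\bigl\{0,\ \kappa(s_u+s_v)/2-\ell_{uv}\bigr\}.
    \]
    If all edges of its tour have positive weight, output that tour. Otherwise,
    delete the edges of weight zero to obtain a spanning collection $P$ of paths.
  \item Find a matching of maximum total saving on the ends of $P$, allowing
    only pairs of ends from different paths.
  \item From each cycle formed by the paths and the matching, delete a matching
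    edge of least saving. Link the resulting paths arbitrarily into a tour, and
    output it.
\end{enumerate}
\caption{Max-TSP followed by a matching on path ends.}
\label{alg:small}
\end{algo}

\begin{theorem}\label{thm:small}
For $1/2\le\beta\le0.61$, Algorithm~\ref{alg:small} runs in polynomial time and
returns a tour $T$ with
\[
  \ell(T)\le
  \left(1+\Bigl(1-\frac{\beta^4}{6}\Bigr)\frac{2\beta-1}{5(1-\beta)}\right)\OPT.
\]
\end{theorem}

We first bound the saving of one edge and then that of the matching. For an edge
set $R$, let $X(R)=\sum_{uv\in R}\bigl(\ell_{uv}-(s_u+s_v)/2\bigr)$. Every term
is nonnegative, and an optimal tour has $X=\OPT-S$.

\begin{lemma}\label{lem:saving}
If $R$ is a path between distinct vertices $u$ and $v$, then
\[
  g_{uv}\ge a\Delta\,\frac{s_u+s_v}{2}-b\Delta\,\ell(R)-(\gamma+a\Delta)X(R).
\]
\end{lemma}

\begin{proof}
Let $R$ have vertices $u=v_0,\dots,v_k=v$ and edge lengths $d_1,\dots,d_k$. Put
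\[
  m=\min_id_i,\qquad
  \xi_i=d_i-s_{v_i}\ge0,\qquad
  \xi=\sum_{i=1}^k\xi_i,\qquad
  G_i=\gamma s_{v_i}-\ell_{v_0v_i}.
\]
Then $G_1=\Delta d_1-\gamma\xi_1$. For $1\le i<k$, we use~\eqref{eq:beta}, the
identity $\gamma-\beta=\beta\gamma$, and $d_{i+1}\ge s_{v_i}$ to get
\[
  G_{i+1}+\gamma\xi_{i+1}
  =\gamma d_{i+1}-\ell_{v_0v_{i+1}}
  \ge\beta\bigl(\gamma d_{i+1}-\ell_{v_0v_i}\bigr)
  \ge\beta G_i.
\]
It follows that $G_k\ge\beta^{k-1}\Delta m-\gamma\xi$.

The line $a-bk$ meets the convex function $\beta^{k-1}$ at $k=5$ and $k=6$, so
$\beta^{k-1}\ge a-bk$ for every integer $k$. Clearly $km\le\ell(R)$. Also
$m\ge s_u-\xi$, because $d_1\ge s_u$ and $d_{i+1}\ge s_{v_i}=d_i-\xi_i$. Hence
\[
  \gamma s_v-\ell_{uv}=G_k
  \ge a\Delta s_u-b\Delta\,\ell(R)-(\gamma+a\Delta)\xi.
\]
Average this with the same inequality for the reversed path. The two values of
$\xi$ have mean $X(R)$.
\end{proof}

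Let $Z$ be half the sum of $s_v$ over all ends of $P$, and put
\[
  \Gamma=a\Delta Z-b\Delta\,\OPT-(\gamma+a\Delta)(\OPT-S).
\]
If the algorithm stops in Step~1, we let $P=T$ and $Z=0$.

\begin{lemma}\label{lem:link}
The output of Algorithm~\ref{alg:small} satisfies
$\ell(T)\le\ell(P)+\gamma Z-\Gamma/6$.
\end{lemma}

\begin{proof}
Each end receives exactly one new edge. Thus $\ell(T)=\ell(P)+\gamma Z-G$, where
$G\ge0$ is the total saving of the new edges. There is nothing more to prove if
$\Gamma\le0$, which includes the case $P=T$. So assume $\Gamma>0$. If $P$ is a
single path, apply Lemma~\ref{lem:saving} to an arc of an optimal tour between
its ends. This gives $G\ge\Gamma$.

Now let $P$ have $p\ge2$ paths. List its $2p$ ends in the cyclic order of an
optimal tour, placing two copies of one vertex next to each other. Call a pair
of consecutive ends \emph{usable} if they belong to different paths. Every end
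has two distinct neighbors in the list, and at most one of them belongs to its
own path. So every end lies in a usable pair. The tour arcs between usable pairs
are edge-disjoint. Summing Lemma~\ref{lem:saving} over these arcs shows that the
usable pairs have total saving at least $\Gamma$.

The usable pairs lie on a cycle of even length $2p$, so they split into two
matchings. The matching in Step~2 therefore has saving at least $\Gamma/2$.
Every cycle in Step~3 contains at least two matching edges, so at least half of
this saving is kept. Hence $G\ge\Gamma/4\ge\Gamma/6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
An optimal $\beta$-TSP tour has $w$-weight at least $\kappa S-\OPT$, so
$w(P)\ge\frac45(\kappa S-\OPT)$. All edges of $P$ have positive weight, so
$w(P)=\kappa(S-Z)-\ell(P)$. Together these give
\[
  \ell(P)+\kappa Z\le\frac45\OPT+\frac\kappa5S.
\]
Since $\gamma-a\Delta/6=\kappa$, Lemma~\ref{lem:link} yields
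\[
  \ell(T)\le\frac45\OPT+\frac\kappa5S+\frac{b\Delta}{6}\OPT
  +\frac{\gamma+a\Delta}{6}(\OPT-S).
\]
The inequality $(\gamma+a\Delta)/6\le\kappa/5$ is equivalent to
$6a\Delta\le\gamma$, that is, to $6\beta^3(6-5\beta)(2\beta-1)\le1$. The left
side increases on $[1/2,0.61]$ and is below $0.89$ at $\beta=0.61$, so the
inequality holds. Using $S\le\OPT$ and $a-5b=\beta^4$, we conclude that
\[
  \frac{\ell(T)}{\OPT}
  \le\frac45+\frac\kappa5+\frac{b\Delta}{6}
  =1+\frac\Delta5-\frac{(a-5b)\Delta}{30}
  =1+\Bigl(1-\frac{\beta^4}{6}\Bigr)\frac\Delta5.
\]
The running time is dominated by one Max-TSP approximation and one weighted
matching computation.
\end{proof}

{\small
\begin{thebibliography}{BHKSU00}

\bibitem[AB95]{AB95}
T.~Andreae and H.-J. Bandelt.
Performance guarantees for approximation algorithms depending on parametrized
triangle inequalities.
\emph{SIAM J. Discrete Math.}, 8(1):1--16, 1995.

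\bibitem[BC00]{BC00}
M.~A. Bender and C.~Chekuri.
Performance guarantees for the TSP with a parameterized triangle inequality.
\emph{Inform. Process. Lett.}, 73:17--21, 2000.

\bibitem[BHKSU00]{BHKSU00}
H.-J. B\"ockenhauer, J.~Hromkovi\v{c}, R.~Klasing, S.~Seibert, and W.~Unger.
Approximation algorithms for the TSP with sharpened triangle inequality.
\emph{Inform. Process. Lett.}, 75(3):133--138, 2000.

\bibitem[BMS06]{BMS06}
M.~Bl\"aser, B.~Manthey, and J.~Sgall.
An improved approximation algorithm for the asymmetric TSP with strengthened
triangle inequality.
\emph{J. Discrete Algorithms}, 4(4):623--632, 2006.

\bibitem[Chr76]{Chr76}
N.~Christofides.
Worst-case analysis of a new heuristic for the travelling salesman problem.
Technical Report 388, GSIA, Carnegie-Mellon University, 1976.

\bibitem[CR02]{CR02}
L.~S. Chandran and L.~S. Ram.
Approximations for ATSP with parametrized triangle inequality.
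In \emph{STACS}, pages 227--237, 2002.

\bibitem[DMPR17]{DMPR17}
S.~Dudycz, J.~Marcinkowski, K.~Paluch, and B.~Rybicki.
A 4/5-approximation algorithm for the maximum traveling salesman problem.
In \emph{IPCO}, pages 173--185, 2017.

\bibitem[Edm65]{Edm65}
J.~Edmonds.
Maximum matching and a polyhedron with 0,1-vertices.
\emph{J. Res. Nat. Bur. Standards B}, 69:125--130, 1965.

\bibitem[GKL24]{GKL24}
L.~Gurvits, N.~Klein, and J.~Leake.
From trees to polynomials and back again: new capacity bounds with applications
to TSP.
In \emph{ICALP}, 2024.

\bibitem[GLS88]{GLS88}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}.
Springer, 1988.

\bibitem[GST26]{GST26}
S.~Gupta, M.~Sohrabi, and L.~Tun\c{c}el.
Approximating graphic TSP by $b$-matchings.
arXiv:2611.13585, 2026.

\bibitem[HK70]{HK70}
M.~Held and R.~M. Karp.
The traveling-salesman problem and minimum spanning trees.
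\emph{Oper. Res.}, 18:1138--1162, 1970.

\bibitem[HR00]{HR00}
R.~Hassin and S.~Rubinstein.
Better approximations for max TSP.
\emph{Inform. Process. Lett.}, 75:181--186, 2000.

\bibitem[KKO21]{KKO21}
A.~R. Karlin, N.~Klein, and S.~Oveis Gharan.
A (slightly) improved approximation algorithm for metric TSP.
In \emph{STOC}, pages 32--45, 2021.

\bibitem[KLS12]{KLS12}
T.~Kir\'aly, L.~C. Lau, and M.~Singh.
Degree bounded matroids and submodular flows.
\emph{Combinatorica}, 32(6):703--720, 2012.

\bibitem[LSZ26]{LSZ26}
P.~Liu, J.~Spalding-Jamieson, and D.~W. Zheng.
Improved approximation and hardness bounds for $\beta$-TSP.
arXiv:2611.09421, 2026.

\bibitem[M\"om15]{Mom15}
T.~M\"omke.
An improved approximation algorithm for the traveling salesman problem with
relaxed triangle inequality.
\emph{Inform. Process. Lett.}, 115, 2015. arXiv:1412.6755.

\bibitem[Ser78]{Ser78}
A.~I. Serdyukov.
On some extremal walks in graphs (in Russian).
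\emph{Upravlyaemye Sistemy}, 17:76--79, 1978.

\bibitem[SL07]{SL07}
M.~Singh and L.~C. Lau.
Approximating minimum bounded degree spanning trees to within one of optimal.
In \emph{STOC}, pages 661--670, 2007.

\bibitem[Wol80]{Wol80}
L.~A. Wolsey.
Heuristic analysis, linear programming and branch and bound.
\emph{Math. Programming Study}, 13:121--134, 1980.

\bibitem[Zho26]{Zho26}
X.~Zhong.
Improved approximation ratio for the (1,2)-TSP via an asymptotically tight
analysis of $k$-Opt.
arXiv:2612.22863, 2026.

\end{thebibliography}
}

\end{document}
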